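# Tight Bounds on the Local Minima of Tiered Moves: Holes, Directions and the Constant Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tiered move relabels one interval in each column, or in each row, of an image, and the best such move can be found by dynamic programming. The known guarantee compares the resulting local minima only with labelings whose regions are column-convex. We ask which shapes actually trap the method, and whether a second direction helps.

We answer both questions for 4-connected $m\times n$ grids whose pairwise terms lie in $[0,\beta]$ and vanish on equal labels. Let $\Lambda(g)$ be the length of the shortest grid network that contains the label boundaries of a labeling $g$ and joins them to the image frame. Every local minimum for the two directions has energy at most the data cost of $g$ plus $\beta(6\Lambda(g)+4(m+n))$. The constant 6 is best possible, even for three-label Potts energies whose optimum has no holes. Conversely, every $g$ is the optimum, at zero data cost, of a unit-weight Potts energy with one extra label that has a local minimum of energy at least $\Lambda(g)$. With one direction and $k$ intervals per column, the worst-case factor on square images becomes $\Theta(1+\log m/\log(k\log m))$.

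**Keywords:** Energy minimization, Markov random fields, Tiered moves, Locality gap, Histogram partition

## I. Introduction

Move-making algorithms minimize the energy of a random field by repeatedly taking the best labeling in a large neighbourhood of the current one. Their quality depends on where they can stop. For $\alpha$-expansion on a Potts energy, every local minimum is within a factor 2 of the optimum, whatever the shape of the optimum [3]. This bound has been carried over to more general expansion moves [4], and the local minima themselves have been studied in [5].

Moves computed by dynamic programming [1], [2], [6] are of a different kind, since they restrict the shape of the set that changes. Vineet, Warrell and Torr [1] built a move-making algorithm on the tiered labeling method of Felzenszwalb and Veksler [2]. They proved the $\alpha$-expansion bound against *tiered consistent* labelings, in which every region meets every column in an interval. They also gave a six-pixel example, with very unequal edge weights, on which the algorithm fails. They suggested that bad local minima require many closely connected non-convex shapes. Finally, they observed that combining horizontal and vertical moves often lowers the energy, although their analysis uses only one direction.

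This leaves a geometric question: *which shapes can trap tiered moves, and what is the second direction worth?* We answer it in terms of a uniform bound $\beta$ on the pairwise costs. For Potts energies with unit weights the answers are as follows.

- With both directions, non-convexity costs only a constant. If no region of the optimum has a hole, every local minimum is within a factor 6, up to an additive $4(m+n)$. The factor 6 is exact, and the order of the additive term is necessary.
- Holes cost the length of a Steiner tree joining them to the frame. This holds for every individual labeling, up to the factor 6 and the additive term. A single one-pixel hole can produce a ratio of order $n$ on an $n\times n$ image.
- With one direction, the worst-case factor on hole-free $m\times m$ labelings is $\Theta(\log m/\log\log m)$, apart from the frame term. It stays unbounded even if $m^{o(1)}$ intervals may change in each column.

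The upper bounds combine the exchange argument of [3], also used in [1], with the histogram partition of Levcopoulos [7] (see [8] for a recent account). The order $\log m/\log\log m$ has a precedent in the minimum weight convex partitions of Dumitrescu and Tóth [9]. The bound for holes uses Steiner tree duality [10], [11]. The main new construction is a self-similar curve along which the histogram partition is asymptotically optimal on both sides at once, even against fractional combinations of moves that use several labels.

Sec. I-A reviews tiered moves. Sec. II decomposes a labeling into such moves, and Sec. III derives the guarantees. Sec. IV gives the matching lower bounds, and Sec. V concludes.

### A. Tiered Moves

The image $P$ has $m$ rows and $n$ columns of unit square pixels. An *edge* is a pair of 4-neighbours, and we identify it with the unit segment that separates them. The energy is

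$$E(f)=D(f)+\sum_{pq}V_{pq}(f_p,f_q),\qquad D(f)=\sum_{p}D_p(f_p).$$

Throughout we assume

$$V_{pq}(l,l)=0,\qquad 0\le V_{pq}(l,l')\le\beta. \tag{1}$$

Neither symmetry nor the triangle inequality is required. By a *Potts energy* we mean one with $D_p\ge 0$ and $V_{pq}(l,l')=1$ for all $l\ne l'$.

A *vertical $k$-band move* chooses at most $k$ disjoint intervals in each column and gives each interval one label. Horizontal moves do the same in rows. The *tiered moves* of [1] are the case $k=1$. A *local minimum* is a labeling whose energy no allowed move lowers.

For $S\subseteq P$, let $\partial S$ be the set of edges with exactly one pixel in $S$. The perimeter $\operatorname{per}(S)$ also counts the sides of $S$ on the frame. Let $B(g)$ be the set of edges whose pixels have different labels under $g$, and define

$$\Lambda(g)=\min\{|\Gamma| : \Gamma\supseteq B(g)\text{ is a set of edges, and }\Gamma\cup\text{frame is connected}\}.$$

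We call $g$ *hole-free* if $\Lambda(g)=|B(g)|$. Equivalently, no cycle of equally labeled pixels encloses a pixel with another label. Tiered consistent labelings are hole-free, and so are spirals and branching shapes attached to the frame.

## II. Decomposing a Labeling into Tiered Moves

We begin with the exchange argument, in a form that also gives a rate of convergence.

**Lemma 1.** *Let $\mathcal S$ be a partition of $P$ into sets on which $g$ is constant, and put $U=D(g)+\beta\sum_{S\in\mathcal S}|\partial S|$. Suppose $\mathcal S$ is divided into $r$ possibly empty groups, such that copying $g$ onto the union of any one group is an allowed move. Then from every $f$ some move lowers the energy by at least $(E(f)-U)/r$. In particular, every local minimum has energy at most $U$.*

*Proof:* Let $W$ be the union of a group. By (1), copying $g$ onto $W$ lowers the energy by at least

$$\sum_{p\in W}\big(D_p(f_p)-D_p(g_p)\big)+\sum_{pq\text{ meeting }W}V_{pq}(f_p,f_q)-\beta\sum_{S\in\mathcal S,\,S\subseteq W}|\partial S|.$$

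Every pixel lies in one group, and every edge meets at least one. These $r$ quantities therefore sum to at least $E(f)-U$. □

A *vertical histogram* is a union of vertical *rays* of pixels, one in each of some consecutive columns, which start on a common horizontal line and extend to the same side. Horizontal histograms are defined likewise. The next lemma is the partition of [7]. We include a proof because our faces may contain slits and we need the constant.

**Lemma 2.** *For every $g$, the image can be partitioned into histograms on which $g$ is constant, with total perimeter at most $6(\Lambda(g)+m+n)$.*

*Proof:* Let $\Gamma$ attain $\Lambda(g)$. Call the unit segments of $\Gamma$ and of the frame *walls*. A *face* is a component of the pixel grid after the edges of $\Gamma$ are deleted, so $g$ is constant on faces.

A *chord* is a straight lattice segment that meets the walls exactly in its two endpoints. Since the walls are connected, a chord and a path of walls form a simple closed curve. The pixels along either side of the chord are connected to one another. Hence deleting the edges of a chord splits its face into exactly two connected parts, its *sides*.

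We partition each face recursively. The input is a chord $A$ and one of its sides $W$. At the start, $W$ is the whole face and $A$ is one wall bordering it. From each unit of $A$, send a perpendicular ray of pixels into $W$ until it first meets a wall. The union $H$ of these rays is a histogram, connected within $W$.

The boundary of $H$ parallel to the rays consists of straight segments. Each end of such a segment lies at the end of a ray or at an end of $A$, and hence on a wall. The part of this boundary that is not wall therefore splits into chords $A_1,\dots,A_r$. Let $W_i$ be the side of $A_i$ not containing $H$. It is connected, and it is joined to the rest of the face only by the edges of $A_i$, all of which lead into $H$. Thus $W_1,\dots,W_r$ are exactly the components of $W\setminus H$, and we recurse on each $(A_i,W_i)$.

There are $\pi=2\Lambda(g)+2(m+n)$ pairs consisting of a pixel and a wall bordering it. Each ray ends at such a pair, and the rays are disjoint. Each unit of a chord used starts one ray, so these chords have total length at most $\pi$. The total perimeter is at most $\pi$ along walls plus $2\pi$ along chords. □

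If only vertical moves are allowed, the horizontal histograms must be cut further. Let $T=T(m,k)$ be the least positive integer with $(kT)^T>m$. Taking logarithms gives, for $m\ge4$,

$$T=\Theta\Big(1+\frac{\log m}{\log(k\log m)}\Big). \tag{2}$$

**Lemma 3.** *A horizontal histogram $H$ with at most $m$ rows can be partitioned into sets that meet every column in at most $k$ intervals and have total perimeter at most $T\operatorname{per}(H)$.*

*Proof:* Say the rays point to the right, and call the maximal vertical intervals of $H$ *bars*. The bars form a tree, in which the parent of a bar is the bar in the preceding column that contains its rows. If $H$ has $h$ rows and $N$ bars, then $\operatorname{per}(H)=2h+2N$.

Put $b=kT$, and give class $i\in\{1,\dots,T\}$ to the bars with height in $[b^{i-1},b^i)$. Cut the tree wherever the class changes. Each resulting subtree $G$ is a horizontal histogram. Heights never increase along a row, so each row meets at most $T$ subtrees.

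The leaves of $G$ occupy disjoint sets of rows of its root and have the same class as the root. Hence there are fewer than $b$ of them. Divide them, from top to bottom, into at most $T$ groups of at most $k$.

Consider two consecutive leaves in different groups. By maximality of bars, there are rows strictly between them, and the shortest such row of $G$ is shorter than the rows of both leaves. Cut $G$ along a horizontal line bordering this row. Any bar crossing the line contains that row, and therefore contains the rows of both leaves.

Consequently, every bar meeting one of the resulting strips contains the rows of a leaf in that strip. A strip thus meets each column in at most $k$ intervals. The vertical sides of all strips have total length at most $2Th$. Each bar is cut into at most $T$ parts, so the horizontal sides have total length at most $2TN$. □

## III. Algorithm Properties and Analysis

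### A. Optimality

**Theorem 1.** *Assume (1), and let $\hat f$ be a local minimum for vertical and horizontal tiered moves. Then for every labeling $g$,*

$$E(\hat f)\le D(g)+\beta\big(6\Lambda(g)+4(m+n)\big). \tag{3}$$

*Proof:* Each histogram in Lemma 2 can be relabeled by one tiered move. The frame contributes $2(m+n)$ to their total perimeter and nothing to $\sum|\partial S|$. Apply Lemma 1 with one histogram per group. □

**Corollary.** *Suppose in addition that $D_p\ge0$, and that $V_{pq}(l,l')\ge\beta/\rho$ on all edges whenever $l\ne l'$. If $B(g)\cup\text{frame}$ has $\eta+1$ components, then*

$$E(\hat f)\le 6\rho E(g)+12\beta\sqrt{mn\eta}+4\beta(m+n). \tag{4}$$

*Proof:* We have $D(g)+6\beta|B(g)|\le6\rho E(g)$, which settles the case $\eta=0$. Otherwise, draw a horizontal line across the image after every $s=\lceil\sqrt{mn/\eta}\,\rceil$ rows. Join each of the $\eta$ inner components upwards to a line or to the frame. This gives $\Lambda(g)-|B(g)|\le mn/s+(s-1)\eta\le2\sqrt{mn\eta}$. □

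Unlike the bound of [1], these bounds place no condition on the shape of $g$. In exchange, $\rho$ compares costs across all edges, whereas the constant $\kappa$ of [1] compares costs on one edge at a time. This is because our decomposition also cuts edges inside the regions of $g$.

**Theorem 2.** *Assume (1), and let $\hat f$ be a local minimum for vertical $k$-band moves. Then for every labeling $g$,*

$$E(\hat f)\le D(g)+6\,T(m,k)\,\beta\big(\Lambda(g)+m+n\big).$$

*Proof:* Refine the horizontal histograms of Lemma 2 by Lemma 3, and apply Lemma 1. □

### B. Complexity

The guarantee (3) can be approached without waiting for convergence. Suppose each iteration computes the best vertical and the best horizontal tiered move and applies the better one. With $K$ labels, this takes $O(mn(m+n)K^2)$ time [1], [2].

**Theorem 3.** *Assume (1), and let $U$ be the right side of (3) for any $g$. After $\nu$ such iterations,*

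$$E(f^\nu)-U\le\Big(1-\frac1{m+n}\Big)^\nu\big(E(f^0)-U\big).$$

*Proof:* Each vertical histogram of Lemma 2 occupies an interval of columns, and each column meets at most $m$ of them. Greedy colouring of these intervals gives $m$ groups, within which no two histograms share a column. Since different columns may receive different labels, each group is a single tiered move. The horizontal histograms likewise form $n$ groups. Apply Lemma 1 with $r=m+n$ at every iteration. □

## IV. Worst Case Suboptimality

### A. Constructing Local Minima

Fix a labeling $g$ and write $B=B(g)$. A *run* is a maximal interval of a row or column on which $g$ is constant. A set $S$ is *admissible* for vertical $k$-band moves if it meets at most $k$ runs in each column, and similarly for horizontal moves and rows. When both directions are allowed, $S$ is admissible if it is admissible for at least one of them.

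**Lemma 4.** *Suppose masses $z_p\ge0$ satisfy*

$$z(S):=\sum_{p\in S}z_p\ \le\ |\partial S\setminus B|+\tfrac12|\partial S\cap B| \tag{5}$$

*for every admissible $S$. Then there is a Potts energy, with one label added to those of $g$, for which $g$ is a global minimum with $D(g)=0$ and $E(g)=|B|$, and which has a local minimum of energy $|B|+z(P)$.*

*Proof:* Call the new label 0, and let $\deg_B(p)$ count the edges of $B$ at $p$. Put $D_p(g_p)=0$ and $D_p(0)=z_p+\frac12\deg_B(p)$. Forbid every other label at $p$ by giving it a cost greater than $|B|+z(P)$.

The labelings that avoid forbidden labels are those of the form $f_S$, equal to $g$ on $S$ and to 0 elsewhere. An edge of $B$ contributes $3/2$ to $E(f_S)$ if it lies in $\partial S$, and 1 otherwise. Hence

$$E(f_S)=|B|+z(P\setminus S)+|\partial S\setminus B|+\tfrac12|\partial S\cap B|.$$

This is least at $S=P$. A move from $f_\emptyset$ that avoids forbidden labels leads to some $f_S$ with $S$ admissible. By (5), it does not lower the energy. □

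We will often verify (5) by counting lines. A *line* is an interval of pixels in a row or column. It is *clean* if it contains no edge of $B$, and *mixed* if it has pixels both in and outside $S$. Clean mixed lines that share no edges supply distinct edges of $\partial S\setminus B$.

**Lemma 5.** *Take two families of $a$ and $a'$ lines, such that every line of one family meets every line of the other. Mark one pixel on each line of the first family, and let $x$ of these marks lie in $S$.*

*(i) At least $\min(x,a-x,a')$ lines are mixed.*

*(ii) If $a'=a$ and the second family is also marked, with $y$ marks in $S$, then at least $x+y-2xy/a$ lines are mixed.*

*Proof:* (i) If one line of the first family lies in $S$ and another avoids $S$, all $a'$ lines of the second family are mixed. Otherwise, either all $x$ lines with marks in $S$ are mixed, or all the other $a-x$ are.

(ii) There are $x(a-y)+y(a-x)$ crossing pairs with exactly one mark in $S$. Each such pair contains a mixed line, and each line belongs to $a$ pairs. □

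### B. Holes

**Theorem 4.** *Every labeling $g$ is a global minimum, with $D(g)=0$, of a Potts energy with one extra label that has a local minimum of energy at least $\Lambda(g)$ for vertical and horizontal tiered moves.*

*Proof:* We use the following result [10], [11]. In a connected graph with non-negative edge costs and a set of terminals, there are weights $w_X\ge0$ on the vertex sets $X$ that separate the terminals, with two properties:

- the total weight of the cuts containing an edge is at most the cost of that edge;
- $2\sum_Xw_X$ is at least the minimum cost of a Steiner tree.

Apply this to the planar dual of the pixel grid. Its vertices are the interior lattice points and one vertex $o$ for the frame. Give cost 0 to the edges of $B$ and cost 1 to the others. Take $o$ and the endpoints of $B$ as terminals. The minimum Steiner cost is then $\Lambda(g)-|B|$.

Suppose $w_X>0$. The cut of $X$ avoids $B$ and separates $o$ from some terminal $v$. By planar duality it contains the edges of a cycle $C_X$ of pixels that encloses $v$. All pixels of $C_X$ have the same label. One of the four pixels around $v$ has a different label, and so lies strictly inside $C_X$. The cycle therefore meets two runs in the column of this pixel and two runs in its row. No admissible set contains $C_X$.

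Put mass $2w_X$ on one pixel of $C_X$, for each such $X$. An admissible set $S$ containing that pixel has at least two edges of $C_X$ in $\partial S$. Thus

$$z(S)\le\sum_Xw_X|C_X\cap\partial S|\le|\partial S\setminus B|.$$

Since $z(P)\ge\Lambda(g)-|B|$, Lemma 4 finishes the proof. □

For example, let $n$ be odd and let $g$ be constant on an $n\times n$ image except at the central pixel. The optimum is 4, while a local minimum has energy at least $4+(n-1)/2$. A regular array of $\eta\le n^2/16$ isolated pixels has $\Lambda(g)=\Omega(n\sqrt\eta)$, matching the middle term of (4).

*The frame term:* The term of order $m+n$ is needed even without holes. Let $m=n\ge4$ be even, and let $g$ be constant except at $(1,n/2+1)$ and $(n/2+1,1)$, so that $|B|=6$. Take the $a=n-2$ columns and the $a$ rows whose indices differ from 1 and $n/2+1$. Mark them in the first row and first column respectively.

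An admissible set has $\min(x,y)\le a/2$, so $x+y-2xy/a\ge(x+y)/3$. By Lemma 5(ii), mass $1/3$ on each mark satisfies (5). This gives a local minimum of energy $6+2(n-2)/3$.

### C. Two Directions

**Theorem 5.** *For every $\varepsilon>0$ there is a three-label Potts energy with a hole-free global minimum $g$, such that $D(g)=0$, $m+n\le\varepsilon E(g)$, and some local minimum for vertical and horizontal tiered moves has energy at least $(6-\varepsilon)E(g)$. For each fixed $k$, the same holds for $k$-band moves in both directions with $5-\varepsilon$ in place of $6-\varepsilon$.*

*Proof:* Fix integers $Q\ge\max(16,2k+3)$ and $J\ge3$. Put $M=Q^2$ and $s_j=M^{J-j}$. The image has $2s_0$ rows and $s_0$ columns.

*The curve.* We construct paths $\gamma_0,\dots,\gamma_J$, where $\gamma_j$ consists of *steps* of length $s_j$ in the lattice of mesh $s_j$. The path $\gamma_0$ is the middle horizontal line of the image.

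To obtain $\gamma_{j+1}$, view each step of $\gamma_j$ as $[0,M]\times\{0\}$ in units of $s_{j+1}$. For $0\le i<Q$:

- replace $[iQ+4,iQ+6]$ by the other three sides of the rectangle of height 1 above it;
- replace $[iQ+10,iQ+12]$ by the other three sides of the rectangle of height 1 below it.

We call these detours *bumps*. Each has two *risers* and a *top*. The length of $\gamma_j$ is $\ell_j=s_0(1+4/Q)^j$.

The *diamond* of a step is the square that has the step as a diagonal. Diamonds of distinct steps of the same mesh have disjoint interiors. The replacement of a step is a simple path which, apart from its ends, lies in the interior of the step's diamond. The diamonds of the new steps also lie in that diamond. By induction, all descendants of a step stay in its diamond, and $\gamma_J$ is a simple path from the left side of the image to the right.

Let $g$ equal 1 on one side of $\gamma_J$ and 2 on the other. Then $g$ is hole-free and $|B|=\ell_J$.

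Put $d_j=s_{j+1}+\dots+s_J$. By induction, the descendants of a step $e$ of $\gamma_j$ stay within distance $d_j$ of the line through $e$, and they reach this distance over every bump. If $j\le J-2$, only descendants of tops go beyond distance $d_j-1$. Indeed, descendants of risers reach at most $s_{j+1}$, and those of the remaining steps reach at most $d_{j+1}$.

For $j\le J-2$, consider the $d_j$-th layer of $s_j$ pixels alongside $e$, on either side. The curve crosses this layer periodically, with period $Qs_{j+1}=s_j/Q$. Hence

$$\text{each run contains at most }s_j/Q\text{ pixels of this layer.} \tag{6}$$

*Corner cells.* For $1\le j\le J-2$, take the two cells of the mesh-$s_j$ lattice that border each riser created in $\gamma_j$. These cells are distinct. Each has exactly two sides on $\gamma_j$, and those sides are perpendicular.

Consider one such cell. After a reflection, the two sides are its bottom and its left, and its pixels are $(u,v)$ with $1\le u,v\le s_j$, where $u$ is the column. Only descendants of these two sides enter its interior. Call the pixels with $u,v\ge d_j$ its *core*.

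A column of the core with $u>d_j$ is clean unless it lies over a bump on the cell's side of the bottom step. These bumps occupy $2s_j/Q$ columns, and $d_j\le2s_{j+1}\le s_j/Q$. We can therefore choose $a=(1-3/Q)s_j$ clean columns of the core with $u>d_j$, and mark each at $(u,d_j)$. In the same way, choose $a$ clean rows with $v>d_j$, marked at $(d_j,v)$. Every chosen column meets every chosen row.

The marks of the columns lie in one row, and the marks of the rows lie in one column. By (6), every admissible $S$ has $\min(x,y)\le ks_j/Q$. Lemma 5(ii) and the inequality $xy\le(x+y)\min(x,y)$ show that at least $\theta(x+y)$ chosen lines are mixed, where $\theta=1-2k/(Q-3)$.

Put mass $\theta$ on each mark. The mass that $S$ receives from this cell is then at most its number of mixed lines. The cell carries total mass $2a\theta=2s_j(1-(2k+3)/Q)$. The risers created in $\gamma_j$ have total length $\ell_j-\ell_{j-1}$, and each has two cells. So all corner cells together carry

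$$4\Big(1-\frac{2k+3}{Q}\Big)(\ell_{J-2}-\ell_0). \tag{7}$$

*Flat cells.* This part is used only when $k=1$. Call a step of $\gamma_{J-1}$ *flat* if, in the coordinates of its parent, it lies in one of the intervals $[iQ+13,(i+1)Q-1]$. For each flat step $e$, take one adjacent $M\times M$ cell. It has no other side on $\gamma_{J-1}$.

Exactly $a=M-4Q$ unit segments of $e$ survive in $\gamma_J$. Put mass $1/2$ on both pixels of each surviving edge. An edge with exactly one pixel in $S$ is paid for by the term $\frac12|\partial S\cap B|$ in (5). It remains to pay 1 for each surviving edge with both pixels in $S$.

Suppose such an edge exists. Then $S$ meets two runs in a row or column perpendicular to $e$, so it must be admissible in the direction parallel to $e$. The bumps interrupt the first layer of the cell with period $Q$, so $S$ contains at most $Q$ pixels of that layer.

Take the $a$ lines across the cell that start at the surviving edges, each marked at its first pixel. As the second family, take the other $M-1$ layers of the cell. All these lines are clean. The number $x$ of marks in $S$ satisfies $x\le Q\le\min(a/2,M-1)$. By Lemma 5(i), at least $x$ lines are mixed, which pays for the edges with both pixels in $S$.

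There are $Q(Q-14)\ell_{J-2}/M^2$ flat steps, so their total mass is

$$(1-14/Q)(1-4/Q)\,\ell_{J-2}. \tag{8}$$

*Disjointness.* We check that no edge of $\partial S\setminus B$ is used twice. Cells of the same mesh contain disjoint sets of pixels. Now take a corner or flat cell of mesh $s_i$, where $j<i\le J-1$. It borders its parent step and lies in that step's diamond. It therefore lies in the diamond of a step $e$ of $\gamma_j$, within distance

$$s_{j+1}+\dots+s_i\le d_j-1$$

of the line through $e$. It can meet the interior of a corner cell of mesh $s_j$ only if $e$ is a side of that cell, and in that case it avoids the core. Lines chosen in different cells are thus disjoint, and (5) holds.

*Conclusion.* Lemma 4 gives a local minimum $\hat f$ with $E(\hat f)/E(g)=1+z(P)/\ell_J$. For fixed $Q$ we have $\ell_{J-2}/\ell_J=(1+4/Q)^{-2}$, and $(m+n)/\ell_J=3\ell_0/\ell_J\to0$ as $J\to\infty$. Take $Q$ large and then $J$ large. The mass (7) tends to $4\ell_J$ in ratio, and (8) tends to $\ell_J$. The ratio of energies therefore tends to 5 for each fixed $k$, and to 6 for $k=1$. □

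### D. One Direction

**Theorem 6.** *Suppose $T=T(m,k)\ge4$. On the $m\times m$ image there is a three-label Potts energy with a hole-free global minimum $g$, such that $D(g)=0$, $E(g)\le7m$, and some local minimum for vertical $k$-band moves has energy at least $(T-2)m/4$.*

*Proof:* Put $t=T-2$, $b=kt$ and $h_i=2b^{t-i}$ for $0\le i\le t$. By minimality of $T$,

$$h_0\le(k(T-1))^{T-1}\le m.$$

Let $m_0>m/2$ be the largest multiple of $h_0$ that is at most $m$. Define column indices by $c_t=m$ and $c_{i-1}=c_i-kh_i$. Then $c_0\ge m-2kh_1=m-2h_0/t\ge0$.

For each even row $r\le m_0$, let $i\ge1$ be least with $h_i\mid r$. Give label 2 to the pixels of this row in columns $c_i,\dots,m$. Give label 1 to all other pixels. Every such slit reaches the frame, so $g$ is hole-free.

At most $m/h_i$ slits start in column $c_i$, and each has length at most $1+2h_i/t$. Hence

$$|B|\le\sum_{i=1}^t\frac m{h_i}\Big(3+\frac{4h_i}t\Big)\le7m.$$

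For each $1\le i\le t$, divide the first $m_0$ rows into blocks of $h_{i-1}$ rows. From each block omit the last row, and keep the columns $c_{i-1}+1,\dots,c_i$. The resulting rectangles are pairwise disjoint. In such a rectangle, label 2 occurs only in the last column, at rows divisible by $h_i$.

Take as the first family the other $a=b(h_i-1)$ rows of the rectangle, each marked in the last column. Take as the second family the first $kh_i-1$ columns. All these lines are clean. The marks lie in $b$ different runs of one column, with $h_i-1$ marks in each. An admissible set therefore contains

$$x\le k(h_i-1)\le\min(a/2,\ kh_i-1)$$

marks. By Lemma 5(i), at least $x$ lines are mixed, so mass 1 on every mark satisfies (5).

For each $i$, every odd row up to $m_0$ carries a mark. Thus $z(P)\ge tm_0/2\ge tm/4$, and Lemma 4 applies. □

In this example $\Lambda(g)+m+n\le9m$, so the factor $T$ in Theorem 2 has the right order. By (2), it tends to infinity whenever $k=m^{o(1)}$. On the same energy, every local minimum for tiered moves in both directions has energy at most $50m$, by Theorem 1.

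## V. Discussion and Conclusion

For Potts energies with unit weights, Theorems 1 and 4 determine how badly a given shape can trap the two-direction algorithm. Over all such energies with $D(g)=0$, allowing one extra label, the largest possible energy of a local minimum lies between $\Lambda(g)$ and $6\Lambda(g)+4(m+n)$. This revises the picture suggested in [1]. Intricate, closely connected shapes lose only a constant factor, apart from the frame term. Small holes that lie far from one another and from the frame can lose much more.

The results also give a worst-case reason to use both directions. On hole-free labelings, the second direction secures a constant factor that no subpolynomial number of bands in one direction can. It does not recover the factor 2 of $\alpha$-expansion, and neither does any fixed number of bands in both directions.

The analysis has limitations. The upper bounds require (1), so they do not cover every energy to which tiered moves can be applied. The multiplicative bound weakens when edge weights vary widely. The lower bounds use data terms that forbid labels, and they show that bad local minima exist without saying how often a typical run reaches them. For $k\ge2$ bands in both directions, we have shown that the best constant lies between 5 and 6. Its exact value remains open.
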